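# Dimension-Free Posterior Inference for Non-differentiable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a posterior can jump across many more hyperplanes than it has dimensions and still behave like a strongly log-concave distribution. Our models multiply a smooth, strongly log-concave density by bounded measurable factors, each of which reads the latent variable through an arbitrary subspace. We require that the span of a random sample of these subspaces has a small expected projection. Under this condition, the posterior satisfies Poincaré and log-Sobolev inequalities whose constants do not depend on the dimension, the number of factors, or the shapes of the discontinuities. It follows that the variational objective controls the Wasserstein error of every approximation, and that a simple Markov chain samples from the posterior in polynomial time. For random hyperplanes in $\mathbb R^n$, we allow jumps of total size proportional to $n$. This order is optimal, whereas the classical perturbation principle gives polynomial bounds only up to order $\log n$.

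## 1 Introduction

Variational inference and Markov chain Monte Carlo are well understood when the posterior is smooth and strongly log-concave. Such a posterior satisfies functional inequalities with dimension-free constants. These inequalities explain why chains mix quickly, and why a nearly optimal variational objective implies an accurate approximation.

A model with if statements usually has a discontinuous density and falls outside this theory. Lee, Yu and Yang [1] showed how to differentiate the variational objective for models with $L$ linear branch conditions, by adding one surface integral per hyperplane. Their result makes optimization possible. It leaves open whether inference in these models is tractable, and whether a good objective value says anything quantitative about posterior moments. The general tool for such questions is the Holley–Stroock principle [2], which loses a factor exponential in the sum of all the jumps.

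In this paper, we replace that sum by a geometric quantity. Our starting point is the closing suggestion of [1], which is to isolate a small troublesome part of the latent space and use smooth methods on the rest. For us, the troublesome part is the span of the directions read by a random sample of the branches. We show that inference is easy whenever this span is, on average, nearly orthogonal to every fixed direction.

Our bound recovers the classical Poincaré constant when there are no branches. It needs no product structure and no linear independence of the branch conditions. To our knowledge, it gives the first dimension-free functional inequalities for posteriors with more than $n$ generic discontinuity hyperplanes and total jump of order $n$. The main step of the proof is a Bochner identity applied to two coupled samples of branches, so that no factor is ever differentiated.

## 2 Variational Inference and Functional Inequalities

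Let $z\in\mathbb R^n$ be the latent variable and $r(z)=p(x^0,z)$ the joint density at the observed value. Write $Z=\int r$ and $\pi=r/Z$. For a distribution $q$,
$$
\mathsf{ELBO}(q)=\mathbb E_q\Big[\log\frac{r(z)}{q(z)}\Big]=\log Z-\mathrm{KL}(q\,\|\,\pi).
$$

The Poincaré and log-Sobolev constants of $\pi$ are the smallest $C_{\rm P}$ and $C_{\rm LS}$ such that, for all smooth $f$,
$$
\operatorname{Var}_\pi f\le C_{\rm P}\,\mathbb E_\pi|\nabla f|^2,
\qquad
\operatorname{Ent}_\pi (f^2)\le C_{\rm LS}\,\mathbb E_\pi|\nabla f|^2 .
$$
Here $\operatorname{Ent} g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Equivalently, $\mathrm{KL}(\nu\|\pi)\le \frac14C_{\rm LS}\,\mathrm I(\nu\|\pi)$, where $\mathrm I(\nu\|\pi)=\mathbb E_\nu|\nabla\log (d\nu/d\pi)|^2$. We use three standard facts [2–4].

- **Bakry–Émery.** If $\pi\propto e^{-V}$ and $\nabla^2V\succeq mI$, then $C_{\rm P}\le 1/m$ and $C_{\rm LS}\le 2/m$.
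- **Holley–Stroock.** Multiplying a density by $e^U$ with $0\le U\le B$ multiplies each constant by at most $e^B$.
- **Otto–Villani.** $W_2^2(q,\pi)\le C_{\rm LS}\,\mathrm{KL}(q\|\pi)$ for every $q$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## 3 Inference for Non-differentiable Models

We consider densities of the form
$$
r(z)=\exp\Big(-V(z)+\sum_{l=1}^L u_l(z)\Big), \tag{1}
$$
and make two assumptions. First, $V$ is twice continuously differentiable with $I\preceq\nabla^2V\preceq\kappa I$. Second, each $u_l$ is a Borel function with
$$
0\le u_l\le\beta_l,\qquad u_l(z)=u_l(P_lz),
$$
where $P_l$ is the orthogonal projection onto a nonzero subspace $F_l$. The normalizations $\nabla^2V\succeq I$ and $u_l\ge0$ can be arranged by rescaling $z$ and adding constants.

The basic example is $u_l(z)=\beta_l\mathbf 1[a_l\cdot z>c_l]$, which satisfies the simple-boundary condition of [1]. More generally, $u_l$ may be any bounded program of the features $P_lz$, with nonlinear branches and loops. We call $B=\sum_l\beta_l$ the *total jump*.

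For $S\subseteq\{1,\dots,L\}$, let $P_S$ be the orthogonal projection onto $F_S=\sum_{l\in S}F_l$. Let $R$ contain each $l$ independently with probability $1-e^{-2\beta_l}$. The *exposure* of the model is
$$
\rho=\big\|\mathbb E\,P_R\big\|. \tag{2}
$$
It depends only on the subspaces and the bounds $\beta_l$. It can be estimated before inference by averaging sampled projections.

Our Markov chain repeats two steps:

1. Put each $l$ in $S$ independently with probability $1-e^{-u_l(z)}$.
2. Redraw $z$ from the density proportional to $e^{-V}$ on the affine space $z+F_S^\perp$.

For $V(z)=|z|^2/2$, the second step is $z\leftarrow P_Sz+(I-P_S)\xi$ with $\xi\sim\mathcal N(0,I)$.

The set $S$ is an auxiliary variable of Edwards–Sokal type [5, 6]. If $z\sim\pi$, the joint density of $(z,S)$ is proportional to
$$
e^{-V(z)}\prod_{l\in S}\big(e^{u_l(z)}-1\big). \tag{3}
$$
The product depends on $z$ only through $P_Sz$. Hence step 2 samples the conditional law of $z$ given $Y=(S,P_Sz)$. The transition operator $f\mapsto\mathbb E[\mathbb E[f|Y]\,|\,z]$ is therefore self-adjoint and positive semidefinite on $L^2(\pi)$, with Dirichlet form $\mathbb E\operatorname{Var}(f|Y)$.

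**Theorem 1.** *If $\kappa\rho<1/2$, then every $f\in L^2(\pi)$ satisfies*
$$
(1-2\kappa\rho)\operatorname{Var}_\pi f\le\mathbb E\operatorname{Var}(f\mid Y).
$$
*Thus the chain has spectral gap at least $1-2\kappa\rho$, and*
$$
C_{\rm P}\le\frac1{1-2\kappa\rho}.
$$

The proof appears in the supplementary material.

One might hope to replace $\rho$ by the simpler quantity $\|\sum_l\beta_lP_l\|$, which measures the total jump facing one direction. This quantity does control the curvature of the variational objective in the mean of a unit Gaussian. However, it does not control the posterior.

**Proposition 2.** *Fix $\beta\in(0,1)$. Consider models with $V(z)=|z|^2/2$ in which each $u_l$ is $\beta$ times the indicator of a half-space and $\|\sum_l\beta P_l\|\le2\beta$. For all of them, $\theta\mapsto\mathsf{ELBO}(\mathcal N(\theta,I))$ is $\frac12$-strongly concave. Nevertheless, $C_{\rm P}$ is unbounded over this class. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples their posteriors within total variation distance $1/4$.*

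*Proof.* Up to a constant, the objective is $-|\theta|^2/2+\beta\sum_l\Phi(a_l\cdot\theta-c_l)$, where the $a_l$ are unit vectors and $\Phi$ is the normal distribution function. Since $|\Phi''|\le1/4$, its Hessian is at most $-I/2$.

In the rest of the proof, constants may depend on $\beta$. Take $b_1,\dots,b_d\in\mathbb R^k$, a latent vector $x\in\mathbb R^k$ and a number $s>0$. For each $i$, put $t=s\,b_i\cdot x$ and repeat the following construction $N$ times. Introduce two fresh coordinates $y,y'$ and four factors
$$
\beta\mathbf 1[y>-t],\qquad \beta\mathbf 1[y\le t],\qquad \beta\mathbf 1[y'\le -t],\qquad \beta\mathbf 1[y'>t].
$$
The cross terms cancel in the sum of the four projections. With $\Gamma=\sum_i|b_i|^2$, this gives $\|\sum_lP_l\|\le\max\{2,4Ns^2\Gamma\}$.

Let $w=\mathbb P(|\mathcal N(0,1)|<|t|)$. Integrating out $y,y'$ produces a constant multiple of
$$
\big(1+(e^\beta-1)w\big)\big(1+(e^{-\beta}-1)w\big)=1+(2\cosh\beta-2)\,w(1-w).
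$$
Its logarithm lies between $\alpha|t|-Ct^2$ and $\alpha|t|$, where $\alpha=(2\cosh\beta-2)\sqrt{2/\pi}$. Set $s=\lambda/(\alpha N)$. The marginal of $x$ is then proportional to $e^{H(x)}\mathcal N(dx;0,I)$, with
$$
\lambda\sum_i|b_i\cdot x|-\frac{C\lambda^2}{N}\sum_i(b_i\cdot x)^2\le H(x)\le\lambda\sum_i|b_i\cdot x|.
$$

For $\sigma\in\{\pm1\}^d$, let $b_\sigma=\sum_i\sigma_ib_i$ and $D=\max_\sigma|b_\sigma|$. Choose $N\ge C\lambda^2\Gamma(1+\lambda^2D^2)$ with $C$ large. Then $\|\sum_lP_l\|\le2$. Jensen's inequality under $\mathcal N(\lambda b_\sigma,I)$, for a maximizing $\sigma$, shows that the normalizer of the marginal is at least $e^{\lambda^2D^2/2-1}$. The region where $(b_i\cdot x)_i$ has sign pattern $\sigma$ has unnormalized mass at most $e^{\lambda^2|b_\sigma|^2/2}$.

Now let the $b_i$ be the vertex rows of the signed incidence matrix of a graph. Then $|b_\sigma|^2$ is four times the size of the cut $\sigma$. The sign pattern of a posterior sample fails to be a maximum cut with probability at most $2^de^{1-2\lambda^2}$. This is below $1/4$ for $d+1\le\lambda^2\le 2(d+1)$, and we can take $N$ polynomial and $s$ rational. An approximate sampler therefore solves Max-Cut with probability at least $1/2$.

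Finally, take $d=k=1$ and $b_1=1$. The marginal of $x$ is even, and $\pi(|x|\le1)\le e^{\lambda+1-\lambda^2/2}$. Testing with $x$ clipped to $[-1,1]$ shows that $C_{\rm P}\to\infty$ as $\lambda\to\infty$. ∎

In this example, two nearly parallel normals together span a direction that neither reads strongly. The exposure detects this effect because it takes the span before averaging.

Variational inference works with relative entropy, so it calls for more than a Poincaré inequality. Our second theorem, also proved in the supplementary material, provides this.

**Theorem 3.** *If $\kappa\rho\le1/8$, then $C_{\rm LS}\le600$.*

By the Otto–Villani theorem, we obtain a guarantee that holds for every variational family.

**Corollary 4.** *If $\kappa\rho\le1/8$, then every distribution $q$ satisfies*
$$
W_2^2(q,\pi)\le600\,\big(\log Z-\mathsf{ELBO}(q)\big).
$$

The chain can drive the right side to zero.

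**Corollary 5.** *Let $\kappa\rho\le1/4$, and start the chain from $\mathcal N(z_*,I/\kappa)$, where $z_*$ minimizes $V$.*

1. *After $O(n\log(2\kappa)+\log(1/\varepsilon))$ steps, its law $q$ satisfies $\mathrm{KL}(q\|\pi)\le\varepsilon$.*
2. *Step 2 may be replaced by one lazy random-walk Metropolis step on $z+F_S^\perp$, with proposal variance $1/(\kappa n)$. The number of steps then grows by a factor $O(\kappa n)$.*
3. *With probability $3/4$, one can estimate $\log(Z/\int e^{-V})$ within $\varepsilon$ from $\mathrm{poly}(n,\kappa,1/\varepsilon)$ evaluations of $V$ and of each factor.*

*Proof.* We first show that $B\le n$. Let $l$ join a set $R_s$ at rate $\beta_l$, so that $R_2$ has the law of $R$. For $s\le2$, we have $\mathbb P(F_l\subseteq F_{R_s})\le\rho$. Thus $\mathbb E\dim F_{R_s}$ grows at rate at least $(1-\rho)B$. Its final value is $\operatorname{tr}\mathbb EP_R\le n\rho$, which gives the claim.

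The initial density is at most $\kappa^{n/2}e^B\pi$. By Theorem 1, after $k$ steps,
$$
\mathrm{KL}(q\|\pi)\le\chi^2(q\|\pi)\le\kappa^{n/2}e^B(2\kappa\rho)^{2k}.
$$

For the second part, we use [7, Theorem 1]. If a potential on $\mathbb R^d$ has Hessian between $I$ and $\kappa I$, random-walk Metropolis with proposal variance $\sigma^2$ has gap at least $c\sigma^2e^{-2\kappa d\sigma^2}$. The modified chain is reversible and positive semidefinite, and its Dirichlet form is therefore at least $\frac{c}{\kappa n}\mathbb E\operatorname{Var}(f|Y)$.

For the third part, let $\pi^s$ have factors $su_l$. Its exposure is at most $\rho$, and
$$
\log\Big(Z\Big/\!\int e^{-V}\Big)=\int_0^1\mathbb E_{\pi^s}\Big[\sum_lu_l\Big]\,ds .
$$
The sum lies in $[0,n]$. It suffices to average it over $O(n^2/\varepsilon^2)$ independent uniform choices of $s$, sampling each $\pi^s$ within total variation distance $\varepsilon/(2n)$. ∎

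## 4 Evaluation on Three Families of Models

We now bound the exposure in three settings and show that our conditions have the right order.

**Random linear branches.** Let $F_l=\mathbb Ra_l$. This covers positive-temperature perceptrons with any bounded activation. It also covers the Gibbs posterior for classification with the 0–1 loss [8],
$$
\pi(z)\propto\exp\Big(-\tfrac12|z|^2-\beta\sum_{l}\mathbf 1[y_l\,a_l\cdot z\le0]\Big).
$$

**Proposition 6.** *Let the $a_l$ be independent and uniform on the unit sphere. Let $\beta_l=\beta\le1/2$ and $h=\lfloor1/(2\beta)\rfloor$. Each of the following holds with probability at least $1-e^{-n}$.*

1. *$\rho\le L/(hn)+C/\sqrt h$.*
2. *If $V(z)=|z|^2/2$, $n\ge C$ and $\beta L\ge Cn$, then some choice of factors has $C_{\rm P}\ge e^n$.*

So for a standard Gaussian prior, Theorem 1 applies whenever $B\le\alpha n$ with $\alpha<1/4$ and $\beta$ is below a constant depending on $\alpha$. Theorem 3 applies in the same way for $\alpha<1/16$. The ratio $L/n$ may be arbitrarily large, and the factors, including the labels, may be chosen after seeing the $a_l$.

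*Proof.* Assign each $l$ independently and uniformly to one of $h$ groups $R_1,\dots,R_h$, and put $Q=h^{-1}\sum_jP_{R_j}$. Each group stochastically dominates $R$, so $\rho$ is at most the average of $\|Q\|$ over assignments.

For a fixed assignment, the $P_{R_j}$ are independent rotation-invariant projections, and $\mathbb EQ=qI$ with $q\le L/(hn)$. By concentration on the sphere [9], for each unit $v$ the variable $v^\top(Q-qI)v$ is sub-Gaussian with variance proxy $C/(hn)$. A $1/4$-net of size at most $9^n$ gives $\mathbb E\exp(chn\|Q-qI\|^2)\le2\cdot9^n$. By Jensen's inequality over assignments,
$$
\mathbb E\exp\Big(chn\big(\rho-\tfrac L{hn}\big)_+^2\Big)\le2\cdot9^n .
$$
Markov's inequality proves the first part.

For the second, let $z^\circ=\sqrt n\,e_1$ and $y_a(z)=\mathbf 1[|a\cdot z|>1]$. Take $u_l(z)=\beta\mathbf 1[y_{a_l}(z)=y_{a_l}(z^\circ)]$, and set $p(z)=\mathbb P_a(y_a(z)\ne y_a(z^\circ))$. Writing $a=g/|g|$ with $g$ standard Gaussian, we have
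$$
a\cdot z^\circ=\frac{\sqrt n}{|g|}g_1,\qquad
a\cdot z=\frac{\sqrt n}{|g|}\Big(\frac{z_1g_1}{\sqrt n}+\sigma g'\Big),
$$
where $\sigma\ge0$ depends on $z$, and $g'$ is standard normal and independent of $g_1$.

For $\delta\le1/2$, we have $\sup_\sigma\mathbb P(|\sigma|g'|-1|\le\delta)=O(\delta)$. Hence, uniformly over $|z_1|\le1$, the two indicators equal $\mathbf 1[|g_1|>1]$ and $\mathbf 1[\sigma|g'|>1]$ with probability $1-o(1)$. These are independent, and $\mathbb P(|g_1|>1)\in(0.31,0.32)$. So $p\ge0.3$ on the slab $|z_1|\le1$ for large $n$. On the ball $|z-z^\circ|\le\delta\sqrt n$, we have $\mathbb E(a\cdot(z-z^\circ))^2\le\delta^2$, so $p\le0.1$ there for a small constant $\delta$.

The disagreement sets have VC dimension $O(n)$, and $L\ge Cn$. With probability at least $1-e^{-n}$, all their empirical frequencies are therefore within $0.05$ of $p$ [9]. The ball has Gaussian measure at least $e^{-C'n}$, so $\pi(|z_1|\le1)\le e^{C'n-0.1\beta L}$. Since $\pi$ is even, testing with $z_1$ clipped to $[-1,1]$ completes the proof. ∎

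**Deterministic linear branches.** Up to logarithms, the simpler quantity of Proposition 2 does suffice when the normals are weakly correlated.

**Proposition 7.** *Let $F_l=\mathbb Ra_l$ with $|a_l|=1$. Put $\tau=\|\sum_l\beta_la_la_l^\top\|$, $\mu=\max_{k\ne l}|a_k\cdot a_l|$ and $\ell=\log(2L)$. Then $\rho\le C(\sqrt{\tau\ell}+\mu\ell)$.*

*Proof.* We use the standard decoupling argument for random submatrices. We may assume $\tau\le1$. Let $G_R$ be the Gram matrix of $(a_l)_{l\in R}$, and let $X=\|G_R-I\|$. If $X\le1/2$, then $P_R\preceq2\sum_{l\in R}a_la_l^\top$. Hence $\rho\le4\tau+2\mathbb EX$.

Let $J$ be an independent uniform subset of the indices. Let $D$ be the block of $G_R$ with rows $R\setminus J$ and columns $R\cap J$. Averaging over $J$ gives $\mathbb EX\le2\mathbb E\|D\|$.

The matrix Chernoff bound [10, Theorem 5.1.1] gives $\mathbb E\|\sum_kX_k\|\le2\|\sum_k\mathbb EX_k\|+K\ell$ for independent matrices $0\preceq X_k\preceq KI$ of size at most $L$. Apply it to the outer products of the columns of $D$, conditionally on $J$ and $R\setminus J$:
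$$
\mathbb E\|D\|^2\le4\tau(1+\mathbb EX)+\ell\,\mathbb E\max_{l\in J}\sum_{k\in R\setminus J}(a_k\cdot a_l)^2 .
$$
A second application, to diagonal matrices, bounds the last expectation by $4\tau+\mu^2\ell$. Thus $(\mathbb EX)^2\le16\tau(1+\mathbb EX)+16\tau\ell+4\mu^2\ell^2$, and the claim follows. ∎

**Sequential models.** Suppose that each factor reads a set of coordinates, such as a window of a time series. Then $P_R$ is diagonal, and
$$
\rho\le2\max_i\sum_{l\text{ reads }z_i}\beta_l .
$$
For bounded windows, this does not grow with the length of the series. The same family shows that the dependence on $\kappa$ in Theorem 1 is optimal.

**Proposition 8.** *For each $\kappa\ge4$, there are models with $\kappa\rho\le8$ whose Poincaré constants grow exponentially in $n$.*

*Proof.* Put $x=\sqrt\kappa z$, $\bar x=n^{-1}\sum_ix_i$, $J=1-1/\kappa$ and $\beta=4/\kappa$. Take $V=|x|^2/2-Jn\bar x^2/2$ and $u_i=\beta\mathbf 1[|x_i|>1]$. The Hessian of $V$ in $z$ has eigenvalues $1$ and $\kappa$, and $\rho\le8/\kappa$.

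Let $\Lambda$ be the log-Laplace transform of the law proportional to $e^{-x^2/2+\beta\mathbf 1[|x|>1]}$ on $\mathbb R$. This law is even, and its variance $s^2$ satisfies
$$
s^2-1=\frac{2\Phi'(1)(e^\beta-1)}{1+2\Phi(-1)(e^\beta-1)}>\frac\beta3\ge\frac1{\kappa-1}.
$$
So $Js^2>1$, and $\eta=\Lambda(t)-t^2/(2J)>0$ for some $t$. Since $J\bar x^2/2\ge t\bar x-t^2/(2J)$, the normalizer of $\pi$ relative to the product law is at least $e^{\eta n}$. Hence $\pi(\bar x^2\le\eta)\le e^{-\eta n/2}$. Since $\pi$ is even, testing with $\bar x/\sqrt\eta$ clipped to $[-1,1]$ proves the claim. ∎

## 5 Related Work

Work on non-differentiable models has mostly addressed correctness and asymptotic convergence. Examples are boundary corrections [1], smoothing with convergence guarantees for stochastic optimization [11], and discontinuous Hamiltonian Monte Carlo [12]. Belloni and Chernozhukov [13] prove polynomial mixing for possibly discontinuous posteriors in a large-sample regime, where the log-density is uniformly close to a quadratic. We assume no such approximation. Sampling from the spherical perceptron has been studied with methods of statistical physics [14].

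The closest functional inequalities concern spin systems. Otto and Reznikoff [15], Bauerschmidt and Bodineau [16], and Anari, Koehler and Vuong [17] allow non-convex single-site potentials coupled by a weak smooth interaction. A linear change of variables puts (1) in that form when the subspaces $F_l$ are linearly independent, which forces $L\le n$. Guo and Pan [18] recently obtained degree-free entropy factorization for finite pairwise spin systems, using two observations of a random edge sample. All these results rest on a fixed system of coordinates. Proposition 2 shows that general subspaces bring an additional obstruction.

Several of our ingredients are borrowed. The auxiliary variable comes from Edwards and Sokal [5] and appears in Firefly Monte Carlo [6]. Comparing two conditionally independent observations is the idea behind Oppenheim's trickle-down theorem [19]. Bochner identities were used for spectral gaps of particle systems in [20]. Ascolani, Lavenant and Zanella [21] analyze resampling along random subspaces for log-concave targets, with subspaces chosen independently of the state. The proof of Theorem 3 uses stochastic localization [22, 23]. What we add is the condition (2), the coupling in Section A that makes an average over subspaces sufficient, and the second inequality of Lemma 9.

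## 6 Conclusion

We have shown that one expected projection gives a sufficient condition for dimension-free inference in non-differentiable models. It yields a sampler with a constant spectral gap and an error bound for every variational approximation. Its dependence on the condition number, and on the total jump for random hyperplanes, is optimal up to constants.

The result concerns many weak, bounded jumps. It does not cover branches that switch between Gaussian likelihoods with an unbounded log-ratio, and we make no claim about the three benchmarks of [1]. It would be interesting to treat such branches, and to decide whether the chain with exact resampling mixes in $O(\log n)$ steps.

---

# Supplementary Material

## A Proof of Theorem 1

Given $Y$, the law of $z$ is 1-strongly log-concave on an affine space. So $\mathbb E\operatorname{Var}(f|Y)\le\mathbb E|\nabla f|^2$, and only the first inequality of the theorem needs proof.

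**Reduction to smooth models.** Convolve $V$ and every $u_l$ with a Gaussian of small variance. This preserves both assumptions, with the same $\kappa$, $\beta_l$ and $F_l$. As the variance tends to zero, the smoothed $V$ converges uniformly and the smoothed $u_l$ converge almost everywhere. Hence the joint laws (3) converge in total variation.

For bounded $f$,
$$
\mathbb E\operatorname{Var}(f|Y)=\inf_{|\psi|\le\sup|f|}\mathbb E\big(f(z)-\psi(S,P_Sz)\big)^2,
$$
so both sides of the inequality are continuous in total variation. Both are also continuous in $f\in L^2(\pi)$. We may therefore assume that $V$ and all $u_l$ are $C^\infty$.

**Two identities.** Fix $\varphi\in C_c^\infty(\mathbb R^n)$, and write $g=\nabla\varphi$ and $H=\nabla^2\varphi$. For a symmetric matrix $Q$, define
$$
\mathcal L_Q\varphi=\operatorname{tr}(QH)-\nabla V\cdot Qg .
$$
This expression is linear in $Q$. Suppose that $Q$ is an orthogonal projection, and that $w\ge0$ is bounded and constant along the range of $Q$. On each affine space parallel to that range, integration by parts and the integrated Bochner formula [3] apply. For smooth $f$, they give
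$$
\int f\,(\mathcal L_Q\varphi)\,we^{-V}=-\int(\nabla f\cdot Qg)\,we^{-V}, \tag{4}
$$
$$
\int(\mathcal L_Q\varphi)^2\,we^{-V}=\int\big(\|QHQ\|_F^2+Qg\cdot\nabla^2V\,Qg\big)\,we^{-V}. \tag{5}
$$

Define
$$
X_S=\mathcal L_{I-P_S}\varphi,\qquad \mathcal A\varphi=\mathbb E[X_S\mid z].
$$
Integration by parts on $z+F_S^\perp$ gives $\mathbb E[X_S|Y]=0$. Our main task is to prove that averaging over $S$ keeps most of the norm of $X_S$:
$$
\mathbb E(\mathcal A\varphi)^2\ge(1-2\kappa\rho)\,\mathbb EX_S^2. \tag{6}
$$

**The coupling.** Given $z\sim\pi$, draw three independent sets. The sets $S$ and $S'$ are drawn as in step 1 of the chain. The set $S''$ omits each $l$ independently with probability $e^{u_l(z)-\beta_l}$. Put $T=S\cup S'\cup S''$. Then
$$
\mathbb P(l\notin T\mid z,\ l\notin S)=e^{-\beta_l},\qquad
\mathbb P(l\notin T\mid z)=e^{-u_l(z)-\beta_l}\ge e^{-2\beta_l}.
$$

Different indices are independent given $z$. So the first equation says that $T$ is independent of $z$ given $S$. The joint density of $(z,S,T)$ is thus (3) times a function of $(S,T)$ alone. The matrix $Q=P_T-P_S$ is an orthogonal projection with range in $F_S^\perp$. Therefore (5) applies to $Q$ conditionally on $(S,T)$.

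The second equation says that, for every $z$, the set $T$ is stochastically dominated by $R$. Since $P_S$ is increasing in $S$,
$$
\mathbb E[P_S+Q\mid z]=\mathbb E[P_T\mid z]\preceq\rho I. \tag{7}
$$
Finally, the whole construction is symmetric in $S$ and $S'$.

**Proof of (6).** Let $a(z)=\mathbb E[\|P_SH\|_F^2\,|\,z]$ and $b(z)=\mathbb E[|P_Sg|^2\,|\,z]$. For an orthogonal projection $P$,
$$
\|(I-P)H(I-P)\|_F^2=\|H\|_F^2-2\|PH\|_F^2+\|PHP\|_F^2 .
$$
Hence (5) and $\nabla^2V\succeq I$ give
$$
\mathbb EX_S^2\ge\mathbb E\big[(\|H\|_F^2-2a)+(|g|^2-b)\big]. \tag{8}
$$
Both parentheses are nonnegative, by (7) and $\rho\le1/2$.

Next, apply (5) to $Q$. Since $H$ and $g$ depend only on $z$, we may use (7) inside the expectation:
$$
\begin{aligned}
\mathbb E(\mathcal L_Q\varphi)^2
&\le\mathbb E\big[\|QH\|_F^2+\kappa|Qg|^2\big]\\
&\le\mathbb E\big[(\rho\|H\|_F^2-a)+\kappa(\rho|g|^2-b)\big]\\
&\le\mathbb E\big[\rho(\|H\|_F^2-2a)+\kappa\rho(|g|^2-b)\big]\\
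&\le\kappa\rho\,\mathbb EX_S^2 .
\end{aligned}
$$
The third line uses $2\rho\le1$, and the fourth uses (8) and $\kappa\ge1$.

By linearity,
$$
X_S-X_{S'}=\mathcal L_{P_T-P_S}\varphi-\mathcal L_{P_T-P_{S'}}\varphi ,
$$
and the two terms on the right have the same law. Since $S$ and $S'$ are independent and identically distributed given $z$,
$$
\mathbb EX_S^2-\mathbb E(\mathcal A\varphi)^2=\tfrac12\mathbb E(X_S-X_{S'})^2\le2\,\mathbb E(\mathcal L_Q\varphi)^2\le2\kappa\rho\,\mathbb EX_S^2 .
$$
This proves (6).

**Duality.** For $f\in L^2(\pi)$, the identity $\mathbb E[X_S|Y]=0$ and (6) give
$$
\mathbb E[f\,\mathcal A\varphi]
=\mathbb E\big[(f-\mathbb E[f|Y])X_S\big]
\le\Big(\frac{\mathbb E\operatorname{Var}(f|Y)}{1-2\kappa\rho}\Big)^{1/2}\|\mathcal A\varphi\|_{L^2(\pi)} . \tag{9}
$$
It remains to show that the functions $\mathcal A\varphi$ are dense among the mean-zero functions in $L^2(\pi)$.

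Let $M(z)=\mathbb E[I-P_S\,|\,z]$. This matrix is smooth in $z$ and satisfies $I/2\preceq M\preceq I$. Summing (4) over $S$ shows that $\pi\,\mathcal A\varphi=\operatorname{div}(\pi M\nabla\varphi)$.

Suppose that $f\in L^2(\pi)$ is orthogonal to every $\mathcal A\varphi$. Then $\operatorname{div}(\pi M\nabla f)=0$ in distributions, so $f$ is smooth by elliptic regularity. Take $\varphi=\zeta^2f$, where $\zeta$ is a smooth cutoff. The Cauchy–Schwarz inequality yields
$$
\mathbb E[\zeta^2\,\nabla f\cdot M\nabla f]\le4\,\mathbb E[f^2|\nabla\zeta|^2].
$$
Letting $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$ shows that $f$ is constant. This proves density.

Now let $\mathcal A\varphi$ tend to $f-\mathbb Ef$ in (9). The theorem follows. ∎

## B Proof of Theorem 3

We first bound how far a change of measure can move the mean. We use the following consequence of the variational formula for entropy:
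$$
\log\mathbb E_\mu e^{\lambda G}\le\frac{s\lambda^2}2\ \text{ for all }\lambda>0
\quad\Longrightarrow\quad
\mathbb E_\nu G\le\sqrt{2s\,\mathrm{KL}(\nu\|\mu)} . \tag{10}
$$
Throughout, $f$ is smooth, has bounded gradient, and lies between two positive constants. It suffices to prove the log-Sobolev inequality for such densities.

**Lemma 9.** *Let $\mu$ be a probability measure of the form (1), except that $mI\preceq\nabla^2V\preceq m'I$ with $2\rho m'<m$. Put*
$$
s=\frac1{m-2\rho m'},\qquad \epsilon=s-\frac{1-\rho}{m'} .
$$
*For a probability measure $\nu=f\mu$, the difference $\Delta=\mathbb E_\nu z-\mathbb E_\mu z$ satisfies*
$$
|\Delta|\le\sqrt{2s\,\mathrm{KL}(\nu\|\mu)},\qquad
|\Delta|\le\frac{\sqrt{\mathrm I(\nu\|\mu)}}m+\sqrt{2\epsilon\,\mathrm{KL}(\nu\|\mu)} .
$$

*Proof.* Fix a unit vector $v$, and let $h(z)=v\cdot(z-\mathbb E_\mu z)$. Adding a linear function to $V$ preserves the assumptions. After rescaling, Theorem 1 therefore bounds the variance of $h$ by $s$ under every linear tilt of $\mu$. Integrating twice in $\lambda$ gives
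$$
\log\mathbb E_\mu e^{\lambda h}\le s\lambda^2/2. \tag{11}
$$
The first claim follows from (10).

For the second, generate $Y$ from $z$ by the same rule under $\mu$ and under $\nu$. The conditional laws satisfy $\nu_Y\propto f\mu_Y$. Define
$$
\bar h(Y)=\mathbb E_{\mu_Y}h,\qquad G(z)=\mathbb E[\bar h(Y)\mid z].
$$
Each $\mu_Y$ is $m$-strongly log-concave on an affine space. By Bakry–Émery and Otto–Villani,
$$
|\mathbb E_{\nu_Y}h-\bar h(Y)|\le W_2(\nu_Y,\mu_Y)\le\frac1m\big(\mathbb E_{\nu_Y}|\nabla\log f|^2\big)^{1/2}.
$$
Averaging under $\nu$ gives
$$
\mathbb E_\nu h-\mathbb E_\nu G\le\sqrt{\mathrm I(\nu\|\mu)}\,/\,m. \tag{12}
$$

We now show that $G$ has small fluctuations under $\mu$. Put $w=(I-P_S)v$. The translate of $\mu_Y$ by $\lambda w/m'$ has relative entropy at most $\lambda^2|w|^2/(2m')$ with respect to $\mu_Y$. This follows from $\nabla^2V\preceq m'I$ and $\mathbb E_{\mu_Y}[w\cdot\nabla V]=0$. The translation raises the mean of $\lambda h$ by $\lambda^2|w|^2/m'$. So the variational formula gives
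$$
\log\mathbb E_{\mu_Y}e^{\lambda h}\ge\lambda\bar h(Y)+\frac{\lambda^2|w|^2}{2m'} .
$$
By (7), $\mathbb E[|w|^2\,|\,z]\ge1-\rho$ for every $z$. Using (11), and then Jensen's inequality conditionally on $z$, we obtain
$$
e^{s\lambda^2/2}\ge\mathbb E_\mu\exp\Big(\lambda\bar h(Y)+\frac{\lambda^2|w|^2}{2m'}\Big)
\ge e^{(1-\rho)\lambda^2/(2m')}\,\mathbb E_\mu e^{\lambda G}.
$$
Thus (10) gives $\mathbb E_\nu G\le\sqrt{2\epsilon\,\mathrm{KL}(\nu\|\mu)}$. Add (12) and maximize over $v$. ∎

**Localization.** Let $\nu=f\pi$ and $I_0=\mathrm I(\nu\|\pi)$. Observe $y_t=tz+W_t$, where $W$ is an independent Brownian motion. Under the priors $\pi$ and $\nu$, the posteriors given the observations up to time $t$ are
$$
\pi_t(dz)\propto e^{y_t\cdot z-t|z|^2/2}\,\pi(dz),\qquad \nu_t\propto f\pi_t .
$$
All expectations over $y$ below use the prior $\nu$. Put $K(t)=\mathbb E\,\mathrm{KL}(\nu_t\|\pi_t)$ and $\Delta_t=\mathbb E_{\nu_t}z-\mathbb E_{\pi_t}z$.

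By the chain rule, $K(0)-K(t)$ is the relative entropy between the two laws of the observations. Girsanov's theorem evaluates it (see [24]):
$$
K(0)-K(t)=\frac12\int_0^t\mathbb E|\Delta_r|^2\,dr. \tag{13}
$$
The tower property gives $\mathbb E\,\mathrm I(\nu_t\|\pi_t)=I_0$. Bakry–Émery and Holley–Stroock then give the crude bound
$$
K(t)\le\frac{e^BI_0}{2(1+t)}, \tag{14}
$$
which we use only to discard a boundary term at infinity.

The measure $\pi_t$ has the same factors as $\pi$. Lemma 9 applies to it with $m=1+t$ and $m'=\kappa+t$, so that
$$
s_t=\frac1{1-2\kappa\rho+(1-2\rho)t},\qquad \epsilon_t=s_t-\frac{1-\rho}{\kappa+t}.
$$

**Times up to $\kappa$.** By (13) and the first inequality of the lemma, $-K'\le s_tK$ almost everywhere. Since $\kappa\rho\le1/8$,
$$
s_t\le\frac{1}{(1-2\rho)(3/4+t)}\le\frac{1+1/(3\kappa)}{3/4+t}.
$$
Grönwall's inequality gives
$$
K(0)\le(1+4\kappa/3)^{1+1/(3\kappa)}K(\kappa)\le\tfrac73e^{4/9}\kappa\,K(\kappa)\le3.7\,\kappa\,K(\kappa). \tag{15}
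$$

**Times after $\kappa$.** Since $\rho\le1/8$, we have
$$
\epsilon_t\le\bar\epsilon_t:=\frac4{3t}-\frac7{8(\kappa+t)} .
$$
By (13) and the second inequality of the lemma,
$$
-K'(t)\le\frac{I_0}{t^2}+2\bar\epsilon_tK(t).
$$
The integrating factor is
$$
\omega(t)=\exp\Big(2\int_\kappa^t\bar\epsilon_r\,dr\Big)
=\Big(\frac t\kappa\Big)^{8/3}\Big(\frac{\kappa+t}{2\kappa}\Big)^{-7/4}
\le2^{7/4}\Big(\frac t\kappa\Big)^{11/12}.
$$
Thus $(\omega K)'\ge-\omega I_0/t^2$. Since $11/12<1$, the bound (14) shows that $\omega(t)K(t)\to0$ as $t\to\infty$. Hence
$$
K(\kappa)\le I_0\int_\kappa^\infty\frac{\omega(t)}{t^2}\,dt\le\frac{12\cdot2^{7/4}}\kappa I_0\le\frac{40.5}\kappa I_0 .
$$
Together with (15), this gives $\mathrm{KL}(\nu\|\pi)=K(0)\le150\,\mathrm I(\nu\|\pi)$, that is, $C_{\rm LS}\le600$. ∎
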